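\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1.}}
\newcommand{\db}{\mathbf{db}}
\newcommand{\rep}{\mathbf{r}}
\newcommand{\FO}{\ensuremath{\mathbf{FO}}}
\newcommand{\NL}{\ensuremath{\mathbf{NL}}}
\newcommand{\LFP}{\ensuremath{\mathbf{LFP}}}
\newcommand{\PTIME}{\ensuremath{\mathbf{PTIME}}}
\newcommand{\coNP}{\ensuremath{\mathbf{coNP}}}
\newcommand{\cqa}[1]{\mathsf{CERTAINTY}(#1)}
\newcommand{\cone}{\mathsf{C}_1}
\newcommand{\ctwo}{\mathsf{C}_2}
\newcommand{\rtbcq}{\mathsf{TreeBCQ}}
\newcommand{\aibcq}{\mathsf{Graph_{Berge}BCQ}}
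\newcommand{\size}[1]{\lVert #1\rVert}
\newcommand{\sub}{\mathsf{sub}(q)}

\title{A Short Proof of the Trichotomy for Consistent Query Answering\\
for Primary Keys on Rooted Tree Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a fixed Boolean query $q$, the problem $\cqa{q}$ is to decide whether $q$ holds in all primary-key repairs of a given database. Koutris, Ouyang, and Wijsen proved that if $q$ is a rooted tree query, then this problem is in \FO, or \NL-hard and in \LFP, or \coNP-complete, according to two homomorphism conditions that can be tested in polynomial time. We give a short, self-contained proof of their theorem, with the same conditions. We compare subtrees of the query by size alone, and we find a match of the query at a constant that a fixpoint computation accepts first. This removes the need for the context-free grammar, the intermediate decision problem, and the homomorphism preorder of the original proof. We also recover their extension of the trichotomy to Berge-acyclic queries in which the primary keys are distinct single variables and no atom repeats a variable.
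\end{abstract}

\section{Introduction}\label{sec:intro}

A database violates a primary key when two of its tuples in one relation have the same key value. Keeping exactly one tuple per key value in each relation yields a \emph{repair}. Consistent query answering (CQA)~\cite{ABC99} accepts an answer only if it holds however these choices are made. For a fixed Boolean query~$q$, this is the following problem.

\begin{itemize}
\item[] \textbf{PROBLEM} $\cqa{q}$
\item[] \textbf{Input}: A database $\db$.
\item[] \textbf{Question}: Do all repairs of $\db$ satisfy $q$?
\end{itemize}

A long-standing conjecture says that for conjunctive queries the problem is always in \PTIME\ or \coNP-complete. The obstacle is self-joins, which allow one fact to play the role of several atoms. Koutris, Ouyang, and Wijsen~\cite{KOW24} overcame it for the class $\rtbcq$ of \emph{rooted tree queries}. These are the queries that can be written as terms. For instance, the term $R(R(A,\bot),c)$ stands for
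\[
\exists x\,\exists y\,\exists z\,\exists w\,\bigl(R(\underline{x},y,c)\land R(\underline{y},z,w)\land A(\underline{z})\bigr),
\]
where primary keys are underlined and $c$ is a constant. Their main result is the following.

\begin{theorem}[\cite{KOW24}]\label{thm:main}
Let $q\in\rtbcq$. Then $\cqa{q}$ is in \FO, or is \NL-hard and in \LFP, or is \coNP-complete. The case that applies can be computed from $q$ in polynomial time.
\end{theorem}

Here \FO\ and \LFP\ refer to definability in first-order logic and in least fixed point logic. We give a new proof of Theorem~\ref{thm:main}, including its explicit criteria (Theorem~\ref{thm:trichotomy}). It uses no result of~\cite{KOW24}, and rests on three observations.

\begin{enumerate}
\item The tractability criterion asks, for two subtrees with the same relation name at the root, that the query survive replacing one by the other in at least one of the two directions. By counting vertices, it must survive replacing the \emph{smaller} by the \emph{larger} (Lemma~\ref{lem:size}). Subtrees can therefore be ranked by an integer, wherever they lie in the query.
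\item The resulting fixpoint computation may accept constants at which the query does not match. On a consistent database, however, the query does match at a constant accepted at the \emph{earliest} stage (Lemma~\ref{lem:sound}). The proof considers one replacement at a time, so we never have to describe the trees produced by repeated replacements.
\item If the query survives the replacement of a subtree, then the old subtree occurs inside the new one (Lemma~\ref{lem:local}). In the lower bounds, this takes the place of an analysis of homomorphisms between different branches.
\end{enumerate}

In Section~\ref{sec:berge} we add a direct proof of the extension of Theorem~\ref{thm:main} to the larger class $\aibcq$ (Definition~\ref{def:berge}), a result that is also due to~\cite{KOW24}.

\section{Related Work}\label{sec:related}

CQA was introduced by Arenas, Bertossi, and Chomicki~\cite{ABC99}. For self-join-free conjunctive queries under primary keys, the work begun by Fuxman and Miller~\cite{FM07} led to the trichotomy of Koutris and Wijsen between \FO, $\mathbf{L}$-complete, and \coNP-complete~\cite{KW21}. Hannula~\cite{Han26} has recently studied the combined complexity of self-join-free queries. With self-joins, classifications are known for path queries~\cite{KOW21}, two-atom queries~\cite{PSS24}, and rooted tree queries~\cite{KOW24}. Figueira et al.~\cite{FPSS23} gave one fixpoint algorithm for the tractable self-join-free and path queries; on path queries, they prove it correct by simulating the algorithm of~\cite{KOW21}. We know of no proof of Theorem~\ref{thm:main} by a route other than that of~\cite{KOW24}.

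Several of our constructions come from~\cite{KOW24}. Our fixpoint rule is a variant of the rule given there, and the repair in Lemma~\ref{lem:complete} is a numerical form of their \emph{frugal repair}. The gadgets of Section~\ref{sec:lower} are theirs up to small changes, as is the idea of using a lowest offending pair of atoms for \NL-hardness. On path queries, our ranking by size is the order along the path used in~\cite{KOW21}. The relation $\sqsubseteq$ below is the usual subsumption order of tree pattern matching~\cite{HO82}.

What we change is the correctness argument. The original proof splits the criteria into branch, factor, and prefix conditions. It shows that ancestry and homomorphism together form a total preorder, and that the fixpoint respects this preorder. It then interprets the fixpoint through a context-free grammar and an auxiliary problem, and proves that the query maps into every tree generated by the grammar. The three observations above make all these steps unnecessary.

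\section{Preliminaries}\label{sec:prelim}

\myparagraph{Databases and repairs}
The primary key of every relation name is its first position. A \emph{database} is a finite set of facts $R(\underline{c},d_1,\dots,d_n)$ with $n\geq0$, whose arguments are constants. We call $c$ the \emph{key} of the fact. The $R$-facts with key $c$ form the \emph{block} $R(\underline{c},*)$. A database is \emph{consistent} if no block has two facts. A \emph{repair} of a database consists of one fact from each nonempty block. For every conjunctive query $q$, $\cqa{q}$ is in \coNP, since one can guess a falsifying repair.

\myparagraph{Trees}
A \emph{tree} is the symbol $\bot$, a constant, or a term $R(t_1,\dots,t_n)$, where $R$ has arity $n+1$ and $t_1,\dots,t_n$ are trees. Vertices are named by words: the root is $\varepsilon$, and the $i$-th child of $u$ is $ui$. Thus the length $|u|$ is the depth of $u$. Two vertices are \emph{incomparable} if neither is a prefix of the other. We write $t_u$ for the subtree of $t$ at $u$, and $t[u:=s]$ for the result of replacing that subtree by $s$. The \emph{size} $\size{t}$ is the number of vertices not labeled $\bot$.

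We write $s\sqsubseteq t$ if every vertex of $s$ not labeled $\bot$ is a vertex of $t$ with the same label. This relation is transitive, and it implies $s_u\sqsubseteq t_u$ for every vertex $u$ of $s$. We say that $s$ \emph{occurs in} $t$ if $s\sqsubseteq t_p$ for some vertex $p$. Counting vertices gives
\begin{equation}\label{eq:count}
\text{if $s$ occurs in $t$ and $\size{t}\leq\size{s}$, then $s=t$.}
\end{equation}
In particular, no tree occurs in one of its proper subtrees.

\myparagraph{Rooted tree queries}
Let $q$ be a tree with a relation name at its root. For a vertex $u$, let $\xi_u$ be its label if that is a constant, and a variable of its own otherwise. The \emph{rooted tree query} $q$ is the existentially closed conjunction of the atoms $R(\underline{\xi_u},\xi_{u1},\dots,\xi_{un})$, one for each vertex $u$ labeled by a relation name $R$. These queries form the class $\rtbcq$. We write $\sub$ for the set of subtrees of $q$, including $q$ itself.

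Satisfaction can be described recursively. In a given database, $\bot$ \emph{matches} at every constant, a constant matches only at itself, and $R(t_1,\dots,t_n)$ matches at $c$ if there is a fact $R(\underline{c},d_1,\dots,d_n)$ such that each $t_i$ matches at $d_i$. The database satisfies $q$ if and only if $q$ matches at some constant.

In a rooted tree query, a variable is the key of at most one atom and a constant is the key of none. A homomorphism between two such queries is therefore determined by the image of the root. Hence there is a homomorphism from $q$ to $q'$ exactly when $q$ occurs in $q'$, and one that maps root to root exactly when $q\sqsubseteq q'$.

\myparagraph{Complexity}
Hardness is with respect to logspace many-one reductions. Our reductions replace each item of the input by a fixed gadget, so they are even first-order definable. We use the following textbook facts~\cite{Imm99,Lib04}: \textsf{SAT} is $\mathbf{NP}$-complete, reachability in directed acyclic graphs is \NL-complete, \NL\ is closed under complement, and simultaneous least fixed points of positive first-order formulas are definable in \LFP.

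\section{The Complexity Classification}\label{sec:classification}

Call two vertices of $q$ \emph{namesakes} if they are labeled by the same relation name. For namesakes $x$ and $y$, the tree $q[y:=q_x]$ is what~\cite{KOW24} obtains from $q$ by \emph{rewinding}. In our notation, the two criteria of that paper read as follows.

\begin{itemize}
\item $\ctwo$: for all namesakes $x,y$, the tree $q$ occurs in $q[y:=q_x]$ or in $q[x:=q_y]$.
\item $\cone$: for all namesakes $x,y$, we have $q\sqsubseteq q[y:=q_x]$ or $q\sqsubseteq q[x:=q_y]$.
\end{itemize}

Note that $q\sqsubseteq q[y:=q_x]$ is equivalent to $q_y\sqsubseteq q_x$.

\begin{example}
The following queries are taken from~\cite{KOW21,KOW24}. The query $C(R(A,B),R(A,B))$ satisfies $\cone$, whereas $C(R(A,B),R(B,A))$ violates $\ctwo$. The query $R(R(X(\bot)))$ satisfies $\ctwo$ but not $\cone$: it occurs in $R(R(R(X(\bot))))$, but not at the root.
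\end{example}

\begin{theorem}[Trichotomy Theorem~\cite{KOW24}]\label{thm:trichotomy}
Let $q\in\rtbcq$.
\begin{itemize}
\item $\cqa{q}$ is in \LFP\ if $q$ satisfies $\ctwo$, and is \coNP-complete if it does not.
\item $\cqa{q}$ is in \FO\ if $q$ satisfies $\cone$, and is \NL-hard if it does not.
\end{itemize}
\end{theorem}

Condition $\cone$ implies $\ctwo$, and each is checked by polynomially many comparisons of trees with at most twice as many vertices as $q$. So Theorem~\ref{thm:trichotomy} implies Theorem~\ref{thm:main}.

Both conditions leave open which of the two replacements works. The next lemma shows that size decides.

\begin{lemma}\label{lem:size}
Let $x,y$ be namesakes in $q$ with $\size{q_y}\leq\size{q_x}$. If $q$ satisfies $\ctwo$, then $q$ occurs in $q[y:=q_x]$. If $q$ satisfies $\cone$, then $q_y\sqsubseteq q_x$.
\end{lemma}
\begin{proof}
The tree $q[x:=q_y]$ has size at most $\size{q}$. If $q$ occurs in it, then it equals $q$ by~\eqref{eq:count}, so $q_x=q_y$ and both conclusions hold. Otherwise, the condition in question must be met by $q[y:=q_x]$.
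\end{proof}

Section~\ref{sec:upper} proves the upper bounds of Theorem~\ref{thm:trichotomy}, and Section~\ref{sec:lower} proves the lower bounds. In both, $q$ is a fixed rooted tree query. Section~\ref{sec:berge} treats the extension beyond trees.

\section{Complexity Upper Bounds}\label{sec:upper}

For $s,t\in\sub$, write $s\succeq t$ if $s$ and $t$ have the same relation name at the root and $\size{s}\geq\size{t}$. The algorithm evaluates $q$ bottom-up, and lets any $s\succeq t$ stand in for $t$.

\begin{definition}\label{def:B}
Given a database, we define sets of constants $B_t^k$ for $t\in\sub$ and $k\geq0$. The set $B_\bot^k$ contains all constants, and $B_a^k=\{a\}$ for a constant $a$. If the root of $t$ is a relation name $R$ of arity $n+1$, then $B_t^0=\emptyset$, and $B_t^{k+1}$ is the set of all $c$ such that
\begin{equation}\label{eq:rule}
\exists\vec d\;R(\underline{c},\vec d)\ \land\
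\forall\vec d\,\Bigl(R(\underline{c},\vec d)\rightarrow
\bigvee_{s\succeq t}\ \bigwedge_{i=1}^{n} d_i\in B_{s_i}^k\Bigr).
\end{equation}
The rule is positive in these sets, so they grow with $k$ and reach its least fixed point $B_t=\bigcup_k B_t^k$.
\end{definition}

For $s,t\in\sub$ and all $k$,
\begin{equation}\label{eq:mono}
t\sqsubseteq s\quad\text{implies}\quad B_s^k\subseteq B_t^k.
\end{equation}
This is trivial if $t$ is $\bot$ or a constant. Otherwise $s\succeq t$, so every disjunct in the rule for $s$ also appears in the rule for $t$.

\begin{lemma}\label{lem:complete}
If every repair of $\db$ satisfies $q$, then $B_q\neq\emptyset$ in $\db$.
\end{lemma}
\begin{proof}
Let the \emph{weight} of a fact $R(\underline{c},\vec d)$ be the largest size of a tree $R(s_1,\dots,s_n)\in\sub$ with $d_i\in B_{s_i}$ for all $i$, or $0$ if there is no such tree. For $t\in\sub$ with root $R$, rule~\eqref{eq:rule} says that $c\in B_t$ if and only if the block $R(\underline{c},*)$ is nonempty and all its facts have weight at least $\size{t}$.

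Let $\rep^*$ be a repair that takes a fact of minimum weight from each block. We show by induction on $t\in\sub$ that if $t$ matches at $c$ in $\rep^*$, then $c\in B_t$. This is clear for $\bot$ and for constants. If $t=R(t_1,\dots,t_n)$ matches through the fact $R(\underline{c},\vec d)\in\rep^*$, then $d_i\in B_{t_i}$ for all $i$ by induction. So this fact has weight at least $\size{t}$, and hence so does every fact of its block. Thus $c\in B_t$. Since $\rep^*$ satisfies $q$, the case $t=q$ proves the lemma.
\end{proof}

For the converse, we have to locate a match of $q$. An arbitrary element of $B_q$ will not do.

\begin{example}
Let $q=R(R(X(\bot)))$, and consider the consistent database $\{R(\underline{0},1),R(\underline{1},2),R(\underline{2},3),X(\underline{3},4)\}$. The constant $1$ enters $B_q$ at stage~$3$, and $0$ enters at stage~$4$. The query matches at $1$ but not at $0$.
\end{example}

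\begin{lemma}\label{lem:sound}
Let $q$ satisfy $\ctwo$, and let $\rep$ be a consistent database in which $B_q\neq\emptyset$. Then $\rep$ satisfies $q$.
\end{lemma}
\begin{proof}
Let $k$ be least such that $B_q^k\neq\emptyset$, and pick $c_\varepsilon\in B_q^k$. Going down from the root, we choose a constant $c_u$ for every vertex $u$ of $q$ such that
\begin{enumerate}
\item[(a)] $|u|\leq k$ and $c_u\in B_{q_u}^{k-|u|}$; and
\item[(b)] if $u$ is labeled by a relation name $S$, then $S(\underline{c_u},c_{u1},\dots,c_{um})\in\rep$.
\end{enumerate}
This is a match of $q$, because (a) forces $c_u=a$ whenever $u$ is labeled by a constant $a$.

Let $y$ be labeled by a relation name $R$. Assume that (b) holds for the proper ancestors of $y$, and that (a) holds for the root and for all children of these ancestors. By (a) for $y$, we have $|y|<k$, and there are a fact $R(\underline{c_y},\vec d)\in\rep$ and a tree $s\succeq q_y$ in $\sub$ such that
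\begin{equation}\label{eq:witness}
d_i\in B_{s_i}^{k-|y|-1}\quad\text{for all $i$.}
\end{equation}
It suffices to prove $q_y\sqsubseteq s$. Indeed, setting $c_{yi}=d_i$ then gives (b) for $y$ and, by~\eqref{eq:mono}, (a) for its children.

Let $q'=q[y:=s]$, and let $P$ be the path from the root to $y$, endpoints included. Call a vertex $u$ \emph{good} if
\[
c_u\in B_t^{k-|u|}\quad\text{for every $t\in\sub$ with $t\sqsubseteq q'_u$.}
\]
We show, from $y$ upwards, that every vertex of $P$ is good. Since $\rep$ is consistent, rule~\eqref{eq:rule} has only one fact to check.
\begin{itemize}
\item By~\eqref{eq:witness}, we have $c_y\in B_s^{k-|y|}$. As $q'_y=s$, the vertex $y$ is good by~\eqref{eq:mono}.
\item Let $u$ be a proper ancestor of $y$, labeled $S$, whose child on $P$ is good. Every other child $v$ of $u$ has $q'_v=q_v$, and so is good by (a) and~\eqref{eq:mono}. Let $t\in\sub$ with $t\sqsubseteq q'_u$; we may assume $t\neq\bot$. Then $t=S(t_1,\dots,t_m)$ with $t_i\sqsubseteq q'_{ui}$, so $c_{ui}\in B_{t_i}^{k-|u|-1}$ for all $i$. The fact in (b) thus satisfies the disjunct for $t$ itself in the rule for $t$. Hence $c_u\in B_t^{k-|u|}$.
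\end{itemize}

By Lemma~\ref{lem:size}, $q\sqsubseteq q'_p$ for some vertex $p$. The subtrees of $q'$ at vertices outside $P$ are proper subtrees of $q$, so $p$ lies on $P$. Since $p$ is good, $c_p\in B_q^{k-|p|}$, and the minimality of $k$ forces $p=\varepsilon$. Thus $q\sqsubseteq q'$, which means $q_y\sqsubseteq s$.
\end{proof}

\begin{proposition}\label{prop:upper}
If $q$ satisfies $\ctwo$, then $\cqa{q}$ is in \LFP. If $q$ satisfies $\cone$, then $\cqa{q}$ is in \FO.
\end{proposition}
\begin{proof}
Assume $\ctwo$. We claim that all repairs of $\db$ satisfy $q$ if and only if $B_q\neq\emptyset$ in $\db$. One direction is Lemma~\ref{lem:complete}. For the other, passing from $\db$ to a repair shrinks the blocks without emptying any. By induction on $k$, this can only enlarge the sets $B_t^k$. So $B_q\neq\emptyset$ in every repair, and Lemma~\ref{lem:sound} applies. The sets $B_t$ are a simultaneous least fixed point, so $B_q\neq\emptyset$ is expressible in \LFP.

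Assume moreover $\cone$. By Lemma~\ref{lem:size}, $s\succeq t$ now implies $t\sqsubseteq s$, and so $B_{s_i}\subseteq B_{t_i}$ for all $i$ by~\eqref{eq:mono}. Every disjunct in~\eqref{eq:rule} therefore implies the one for $t$, and
\[
c\in B_t\iff\exists\vec d\;R(\underline{c},\vec d)\land
\forall\vec d\,\Bigl(R(\underline{c},\vec d)\rightarrow\bigwedge_{i=1}^n d_i\in B_{t_i}\Bigr).
\]
By induction on $t$, every $B_t$ is first-order definable, and hence so is the condition $B_q\neq\emptyset$.
\end{proof}

\section{Complexity Lower Bounds}\label{sec:lower}

Both reductions glue together copies of subtrees of $q$. Let $t\in\sub$ have a relation name at its root. A \emph{copy of $t$ anchored at $a$} is the set of facts obtained from the atoms of $t$ by replacing the root variable by $a$, and the other variables by fresh constants used nowhere else. For a vertex $u\neq\varepsilon$ of $t$, a copy \emph{with exit $u\mapsto b$} is obtained in the same way from $t[u:=\bot]$, except that the variable at $u$ becomes $b$. Neither $a$ nor $b$ is a constant of $q$.

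In both reductions, copies with the same anchor have the same root label, and following exits never leads to a cycle. The only conflicts are then between root facts at a common anchor. So the repairs are obtained by \emph{selecting} one copy at each anchor, and keeping the root facts of the selected copies and the non-root facts of all copies.

In such a repair $\rep$, each constant $c$ is the key of at most one fact, and so unfolds to a finite tree $T(c)$. If $R(\underline{c},d_1,\dots,d_n)\in\rep$, put $T(c)=R(T(d_1),\dots,T(d_n))$. If $c$ is not a key, put $T(c)=c$ when $c$ is a constant of $q$, and $T(c)=\bot$ otherwise. Since no constant of $q$ is a key,
\[
\text{$q$ matches at $c$ in $\rep$}\iff q\sqsubseteq T(c).
\]
Let the \emph{value} of a copy of $t$ be $t[u:=T(b)]$ if the copy has an exit $u\mapsto b$, and $t$ otherwise. By construction,
\begin{equation}\label{eq:unfold}
\begin{gathered}
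\text{an anchor unfolds to the value of the copy selected there, and}\\
\text{every other key unfolds to a proper subtree of the value of its copy.}
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:conp}
If $q$ violates $\ctwo$, then $\cqa{q}$ is \coNP-hard.
\end{proposition}
\begin{proof}
Let $x,y$ be namesakes such that $q$ occurs neither in $q[x:=q_y]$ nor in $q[y:=q_x]$. Then $q_x\neq q_y$. Neither vertex is the root, for otherwise one of these two trees would have $q$ as a subtree. Given a CNF formula $\varphi$ with nonempty clauses, let $\db$ consist of:
\begin{itemize}
\item for each variable $z$, a copy of $q_x$ and a copy of $q_y$, both anchored at $z$;
\item for each positive literal $z$ of a clause $C$, a copy of $q$ anchored at $C$ with exit $x\mapsto z$;
\item for each negative literal $\lnot z$ of a clause $C$, a copy of $q$ anchored at $C$ with exit $y\mapsto z$.
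\end{itemize}
Read $T(z)=q_y$ as ``$z$ is true'' and $T(z)=q_x$ as ``$z$ is false''. A selection is then a truth assignment together with one literal from each clause. The copy of a false literal has value $q$. The copy of a true literal has value $q[x:=q_y]$ or $q[y:=q_x]$. The remaining copies have value $q_x$ or $q_y$. Thus $q$ occurs only in the values of false literals, and there only at the root. By~\eqref{eq:unfold}, the repair falsifies $q$ if and only if all selected literals are true. Such a repair exists if and only if $\varphi$ is satisfiable.
\end{proof}

For \NL-hardness, we need a piece of $q$ that can be repeated any number of times without creating a match. The next two lemmas provide it.

\begin{lemma}\label{lem:local}
Let $x$ be a vertex of $q$, and let $t$ be a tree. If $q$ occurs in $q[x:=t]$, then $q_x$ occurs in $t$.
\end{lemma}
\begin{proof}
Let $q'=q[x:=t]$ and $q\sqsubseteq q'_p$. If $p=\varepsilon$, then $q_x\sqsubseteq t$. Otherwise, let $z$ be a deepest vertex of $q$ with $q_x\sqsubseteq q_z$. Then $q_x\sqsubseteq q'_{pz}$ and $|pz|>|z|\geq|x|$. If $pz$ were incomparable with $x$, then $q'_{pz}=q_{pz}$ would contradict the choice of $z$. So $pz$ is a descendant of $x$, and $q'_{pz}$ is a subtree of $t$.
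\end{proof}

\begin{lemma}\label{lem:pump}
Let $q$ satisfy $\ctwo$ and violate $\cone$. Then there are namesakes $x$ and $y=xw$, with $w\neq\varepsilon$, such that $q_x$ occurs in none of the trees
\[
\tau^0=\bot,\qquad \tau^{n+1}=q_x[w:=\tau^n]\quad(n\geq0).
\]
\end{lemma}
\begin{proof}
Call a pair $(x,y)$ of namesakes \emph{bad} if $y$ is a proper descendant of $x$ and $q_y\not\sqsubseteq q_x$. We first find a bad pair. As $\cone$ fails, there are namesakes $x,z$ with $q_z\not\sqsubseteq q_x$ and $q_x\not\sqsubseteq q_z$. By $\ctwo$ and symmetry, we may assume that $q$ occurs in $q[z:=q_x]$. By Lemma~\ref{lem:local}, $q_z\sqsubseteq q_y$ for some $y$ at or below $x$. Then $y$ is a namesake of $x$ and $q_y\not\sqsubseteq q_x$, so $(x,y)$ is bad.

Now choose a bad pair $(x,y)$ with $|x|$ maximal and, for this $x$, with $|y|$ minimal. Write $y=xw$, and let $R$ be the common label. No vertex $v$ strictly between $x$ and $y$ is labeled $R$, since our choices would give $q_y\sqsubseteq q_v\sqsubseteq q_x$.

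Suppose that $q_x\sqsubseteq(\tau^n)_p$ for some $n$ and $p$, with $n$ minimal. Clearly $n\geq1$. The vertex $p$ is not at or below $w$, by minimality. It is not incomparable with $w$, since $(\tau^n)_p$ would be a proper subtree of $q_x$. It is not strictly between $\varepsilon$ and $w$, since it is labeled $R$. So $p=\varepsilon$, and comparing the subtrees at $w$ gives $q_y\sqsubseteq\tau^{n-1}$. Hence $n\geq2$ and
\[
q_y\sqsubseteq q_x[w:=\tau^{n-2}].
\]
As $q_y\not\sqsubseteq q_x$, the disagreement must lie at or below $w$. That is, $w$ is a vertex of $q_y$, and $q_{yw}\not\sqsubseteq q_{xw}=q_y$. In particular $q_{yw}\neq\bot$, so $q_{yw}\sqsubseteq\tau^{n-2}$ shows that $yw$ is labeled $R$. But then $(y,yw)$ is bad, contrary to the choice of $x$.
\end{proof}

\begin{proposition}\label{prop:nl}
If $q$ violates $\cone$, then $\cqa{q}$ is \NL-hard.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:conp} and $\NL\subseteq\coNP$, we may assume that $q$ satisfies $\ctwo$. Take $x$, $y=xw$, and the trees $\tau^n$ from Lemma~\ref{lem:pump}. Let $(V,E)$ be a directed acyclic graph with source $a$ and target $b$. After adding a new source and a new target, we may assume that $a$ has an outgoing edge and that $b$ has none. Let $\db$ consist of:
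\begin{itemize}
\item for each $(u,v)\in E$, an \emph{edge copy} of $q_x$, anchored at $u$, with exit $w\mapsto v$;
\item for each $v\in V\setminus\{a,b\}$, a \emph{stop copy} of $q_y$, anchored at $v$;
\item if $x\neq\varepsilon$, for each $v\in V$, a \emph{head copy} of $q$, with a fresh anchor and with exit $x\mapsto v$.
\end{itemize}
We show that $b$ is reachable from $a$ if and only if some repair falsifies $q$. This suffices, as \NL\ is closed under complement.

\framebox{$\implies$}
Select the edge copies along a path from $a$ to $b$, and the stop copy at each vertex off the path. For $v\in V$, the tree $T(v)$ is then $q_y$ or some $\tau^n$, so $q_x$ does not occur in it. The value of an edge or stop copy is $q_x$, $q_y$, or some $\tau^n$, so $q_x$ occurs in none of its proper subtrees. By~\eqref{eq:unfold}, $q$ matches at no key of an edge or stop copy. A head copy has value $q[x:=T(v)]$, in which $q$ does not occur by Lemma~\ref{lem:local}. So the repair falsifies $q$.

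\framebox{$\impliedby$}
Suppose that $b$ is not reachable from $a$, and consider any repair. Follow the selected edge copies from $a$. This walk takes at least one step, never visits $b$, and is finite. So its last edge $(u,v)$ enters a vertex whose stop copy is selected, and $T(u)=q_x[w:=q_y]=q_x$. If $x=\varepsilon$, then $q$ matches at $u$. Otherwise, the head copy of $u$ has value $q$, and $q$ matches at its anchor.
\end{proof}

Propositions~\ref{prop:upper}, \ref{prop:conp}, and~\ref{prop:nl} together prove Theorem~\ref{thm:trichotomy}, and hence Theorem~\ref{thm:main}.

\section{Extending the Trichotomy}\label{sec:berge}

The trichotomy is also stated in~\cite{KOW24} for the following larger class. We include a proof for completeness.

\begin{definition}[\cite{KOW24}]\label{def:berge}
A Boolean conjunctive query belongs to $\aibcq$ if the key of each atom is a single variable, distinct atoms have distinct keys, no atom repeats a variable, and the bipartite incidence graph between atoms and variables is a forest.
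\end{definition}

\begin{theorem}[\cite{KOW24}]\label{thm:berge}
The conclusions of Theorem~\ref{thm:main} hold for every $q\in\aibcq$.
\end{theorem}

We use two more standard results: acyclic Boolean conjunctive queries can be evaluated in polynomial time in combined complexity~\cite{Yan81}, and \textsf{SAT} remains $\mathbf{NP}$-complete when each clause has only positive or only negative literals~\cite{GJ79}. Case~2 below adapts the familiar hardness proof for $\{R(\underline{x},z),S(\underline{y},z)\}$ (see~\cite{FM07}). Tagging constants with variables is the device behind the Bridging Lemma of~\cite{KOW24}, which is credited there to earlier work of Wijsen.

\begin{proof}
As long as $q$ has a homomorphism to $q\setminus\{F\}$ for some atom $F$, delete $F$. This takes polynomial time, and yields an equivalent query in $\aibcq$. Now every endomorphism of $q$ is surjective on atoms, and is therefore an automorphism.

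\myparagraph{Case 1: no variable is at non-key positions of two atoms}
Orient the incidence forest from each key to its atom, and from each atom to its other variables. All in-degrees are at most one, so the connected components of $q$ are rooted tree queries. All repairs satisfy $q$ if and only if, for each component, all repairs satisfy that component. So $\cqa{q}$ is in \FO\ if all components satisfy $\cone$, and in \LFP\ if all satisfy $\ctwo$.

The lower bound for any component $q'$ carries over to $q$. Take a database built for $q'$ in Section~\ref{sec:lower}, with its new constants chosen outside $q$. Add the atoms of $q\setminus q'$ as facts, with fresh constants for the variables. The added facts lie in every repair and satisfy $q\setminus q'$. The two parts share only constants of $q$, and these are not keys, so a match of $q'$ stays within one part. It cannot lie in the added part, as $q$ would then have a homomorphism to $q\setminus q'$. Hence a repair satisfies $q$ if and only if its original part satisfies $q'$.

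\myparagraph{Case 2: some variable $z$ is at non-key positions of two atoms $F^+$ and $F^-$}
We show \coNP-hardness. Delete $z$ from the incidence forest. Let $q^+$ and $q^-$ be the sets of atoms in the components of $F^+$ and $F^-$, and let $q^0$ be the set of remaining atoms. By acyclicity, these sets are disjoint and share no variable but $z$, and $F^\pm$ is the only atom of $q^\pm$ containing $z$.

Let $\varphi$ be a CNF formula whose clauses are nonempty, and each positive or negative. For each positive clause $C$ and each variable $v$ of $C$, put into $\db$ the image of $q^+$ under $z\mapsto(z,v)$ and $u\mapsto(u,C)$ for the variables $u\neq z$. Do the same with $q^-$ for the negative clauses. For each variable $v$ of $\varphi$, add the image of $q^0$ under $u\mapsto(u,v)$ for all variables $u$. Only the images of $F^+$ and $F^-$ can conflict, and a repair picks one variable from each clause.

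If a positive and a negative clause pick the same variable, then the repair satisfies $q$. Conversely, let $\theta$ map $q$ into the repair. Following $\theta$ by the projection $(u,\cdot)\mapsto u$ gives an endomorphism $\alpha$ of $q$, hence an automorphism. Then $\theta\circ\alpha^{-1}$ also maps $q$ into the repair, and sends each variable $u$ to a pair $(u,\cdot)$. Since keys identify atoms, it sends $F^+$ and $F^-$ to facts picked by a positive and a negative clause. These facts agree on $z$, so the two clauses pick the same variable. Thus some repair falsifies $q$ if and only if the clauses can pick variables without such a clash, that is, if and only if $\varphi$ is satisfiable.
\end{proof}

A separate result of~\cite{KOW24} determines the \FO\ boundary when the forest requirement is dropped from Definition~\ref{def:berge}. We do not reprove it here.

\section{Conclusion}

We have reproved the trichotomy for rooted tree queries with its original criteria. Once subtrees are ranked by size, the upper bounds follow from two extremal choices: a fact of minimum weight in each block, and an earliest stage of the fixpoint. The argument relies on single-attribute keys and on the tree shape of the query, and it does not address the dichotomy conjecture for arbitrary conjunctive queries.

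\end{document}
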